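\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Expected Inverses of Randomly Rotated Positive Sums\\ Are Free up to One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be a sum of independent Haar rotations or compressions of fixed positive semidefinite matrices, real or complex, at least one of which is positive definite. Free probability predicts the expected trace of $H^{-1}$ and the expected leverage scores. We prove that these predictions become exact after moving at most one unit of eigenvalue multiplicity in total. This holds in every dimension, for any number of summands and any condition numbers, and over the reals the constant one is optimal. As a consequence, the unmodified prediction for the leverage scores has $\ell_1$ error at most $2$. The proof carries an idea from the analysis of priority sampling by Daliri, Freire, Musco, Santos, and Zhang over to random matrices.
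\end{abstract}

\section{Background}
Consider non-negative weights $w_1,\ldots,w_n$ and a budget of $k$ samples. We can keep each item with a probability determined by its weight and a fixed threshold, and meet the budget on average. Or we can meet it exactly, at the price of a random threshold that couples all of the items. For priority sampling \citep{DLT07}, \citet{Sze06} showed that this price is at most one sample: with $k+1$ items, the total variance is no larger than that of the best fixed threshold for $k$ items. \citet{DFMSZ23} found a short proof of the worst-case form of this result. They give each item its own threshold, and they control it through a sum whose mean is known in advance.

Random matrix theory makes a similar replacement. To predict the inverse of a random matrix, one substitutes a fixed threshold for a random one and solves a scalar equation. The Marchenko--Pastur law \citep{MP67} and free convolution \citep{Voi86,Voi91} both take this form. These predictions are widely used in sketching and regression, where matrices are often badly conditioned and the known error bounds can be vacuous. We show that for sums of randomly rotated positive matrices, the price of the replacement is again at most one sample.

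Throughout, the items are partitioned into lists $I_1,\ldots,I_m$ of sizes $n_1,\ldots,n_m$. Each list will be the spectrum of one matrix. Our standing assumptions are:
\begin{equation}\label{eq:assume}
\begin{gathered}
n_r\geq k\geq 1 \text{ for all } r, \qquad n=n_1+\cdots+n_m>k,\\
\text{every list has a positive weight, and some list has only positive weights.}
\end{gathered}
\end{equation}

\subsection{The Threshold Prediction}
We will allow an item to be counted a fractional number of times. Call $\mu\in\R^n$ a vector of \emph{multiplicities} if all $\mu_i>0$ and $\sum_{i\in I_r}\mu_i=n_r$ for every list. Given $\mu$, we look for thresholds $t_1,\ldots,t_m>0$ and a number $s>0$ such that
\begin{align}\label{eq:threshold}
\sum_{i\in I_r}\frac{\mu_i}{w_i+t_r}&=s \quad\text{for all } r, & \sum_{r=1}^m\sum_{i\in I_r}\frac{\mu_iw_i}{w_i+t_r}&=k.
\end{align}
The following routine fact is proven in Appendix~\ref{app:fact}.

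\begin{fact}\label{fact:unique}
Under \eqref{eq:assume}, the system \eqref{eq:threshold} has exactly one positive solution. It depends real-analytically on $\mu$ and on the positive weights.
\end{fact}

Denote the solution by $t_r(\mu)$ and $s(\mu)$, and for $i\in I_r$ let
\begin{align*}
q_i(\mu)=\frac{\mu_iw_i}{w_i+t_r(\mu)}.
\end{align*}
The \emph{threshold prediction} is the case $\mu=\mathbf 1$, in which each item is counted once. The numbers $q_i(\mathbf 1)$ are then probabilities that sum to $k$. They are a smooth version of the probabilities $\min(1,w_i/t)$ used in threshold sampling. With one list, they are the ridge approximation to a Gaussian sketch studied by \citet{DLLM20}. With several lists of size $k$, the equations \eqref{eq:threshold} are those of free additive convolution, and the thresholds are values of its subordination functions \citep{Bia98}.

\subsection{Randomly Rotated Sums}
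Priority sampling assigns a random number to each item. We assign a random vector instead. Let $\F$ be $\R$ or $\C$, and set $\beta=1$ or $\beta=2$ accordingly. A \emph{Haar matrix} is a uniformly random orthogonal or unitary matrix over $\F$. Independently for each list, draw an $n_r\times n_r$ Haar matrix and keep its first $k$ rows. Let $u_i\in\F^k$, for $i\in I_r$, be the resulting columns, and define
\begin{align*}
H=\sum_{i=1}^n w_iu_iu_i^*.
\end{align*}
A list of size $k$ contributes a randomly rotated matrix with the given eigenvalues. A longer list contributes the compression of such a matrix to a random $k$-dimensional subspace. In both cases,
\begin{align}\label{eq:frame}
\sum_{i\in I_r}u_iu_i^*=I \qquad\text{for every } r.
\end{align}
By \eqref{eq:assume} and \eqref{eq:frame}, $H\succeq cI$ for a deterministic $c>0$. We study
\begin{align*}
p_i&=\E\left[w_i\,u_i^*H^{-1}u_i\right] & &\text{and} & S&=\E\left[\tr H^{-1}\right].
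\end{align*}
Here $p_i$ is the expected \emph{leverage score} of item $i$, and $\sum_ip_i=k$. It is also the inclusion probability of $i$ in a sample of exactly $k$ items, namely a set $J$ drawn with probability proportional to $\det(\sum_{j\in J}w_ju_ju_j^*)$. The quantity $S$ is the total variance of the weighted least squares estimate of a vector $z\in\F^k$, when each $u_i^*z$ is observed with independent noise of precision $w_i$. Our main result describes both quantities.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and let $\F\in\{\R,\C\}$. There are multiplicities $\mu$ with $\sum_{i=1}^n|\mu_i-1|\leq 2$ such that
\begin{align*}
S&=s(\mu) & &\text{and} & p_i&=q_i(\mu)\quad\text{for all } i.
\end{align*}
Moreover,
\begin{align*}
\sum_{i=1}^n\left|p_i-q_i(\mathbf 1)\right|\leq 2.
\end{align*}
\end{theorem}

Since $\mu$ and $\mathbf 1$ have the same sum on each list, $\mu$ is obtained by moving at most one unit of multiplicity, counted over all lists together. Likewise, for every subset of the items, the threshold prediction gives the expected number of samples from that subset to within one.

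Earlier error bounds for sums of rotated matrices depend on the norms of the summands and on the distance to the spectrum \citep{PV00,Kar15}, or on regularity of the limiting laws \citep{BES17}. Theorem~\ref{thm:main} has no such dependence. Those works do reach complex points close to the spectrum, which ours does not. Appendix~\ref{app:compare} has a fuller comparison.

\section{Main Analysis}\label{sec:main}
Let $R_{ij}=u_i^*H^{-1}u_j$ and $g_i=\E[R_{ii}]>0$. Following \citet{DFMSZ23}, we give each item its own threshold. Ours is the number
\begin{align*}
\tau_i=\frac1{g_i}-w_i, \qquad\text{so that}\qquad p_i=\frac{w_i}{w_i+\tau_i}.
\end{align*}
The task is to show that items in the same list have nearly the same threshold. For $i,j$ in the same list, define
\begin{align*}
C_{ij}&=\Cov(R_{ii},R_{jj}), & Q_{ij}&=\E\left[|R_{ij}|^2\right], &
K_{ij}&=\begin{cases}C_{ij}+Q_{ij} & \F=\R,\\ C_{ij} & \F=\C.\end{cases}
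\end{align*}
All three are symmetric in $i$ and $j$. The proof rests on three claims. The first concerns just two items.

\begin{claim}\label{clm:pair}
For all $i,j$ in the same list, $\;g_ig_j(\tau_j-\tau_i)=(w_j-w_i)K_{ij}\;$ and $\;C_{ij}\geq-Q_{ij}/\beta$.
\end{claim}
\begin{proof}
Both statements are trivial for $i=j$, and both are unchanged when $i$ and $j$ are swapped. By bounded convergence, the case $w_j=w_i$ follows by letting $w_j\downarrow w_i$. So assume that $d=w_j-w_i>0$.

Let $H_0=H-d\,u_ju_j^*$ be the matrix obtained by lowering $w_j$ to $w_i$. It is still bounded below by a positive multiple of $I$. Define the $2\times2$ positive definite matrix
\begin{align*}
N=I+d\,[u_i\;\;u_j]^*H_0^{-1}[u_i\;\;u_j].
\end{align*}
The Sherman--Morrison formula gives
\begin{align*}
X:=1+dR_{ii}&=\frac{\det N}{N_{22}}, & Y:=1-dR_{jj}&=\frac1{N_{22}}, & dR_{ij}&=\frac{N_{12}}{N_{22}}.
\end{align*}
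Write the eigenvalues of $N$ as $e^{\pm x}\sqrt{\det N}$ with $x\geq0$, and let $Z=\sqrt{XY}=\sqrt{\det N}/N_{22}$. Since $|N_{12}|^2=N_{22}(\tr N-N_{22})-\det N$,
\begin{align}\label{eq:offdiag}
d^2|R_{ij}|^2=2Z\cosh x-1-Z^2.
\end{align}
From the definitions of $X$ and $Y$, we have
\begin{align*}
\E[X]\E[Y]&=d^2C_{ij}+\E[Z^2], & \E[X]\E[Y]&=(1+dg_i)(1-dg_j)=1+d\,g_ig_j(\tau_j-\tau_i).
\end{align*}
Also $\E[X]\E[Y]\geq\E[Z]^2$ by Cauchy--Schwarz. Together, these give
\begin{align}\label{eq:two}
d\,g_ig_j(\tau_j-\tau_i)&=d^2C_{ij}+\E[Z^2]-1, & d^2C_{ij}&\geq-\Var[Z]\geq-\E\left[(Z-1)^2\right].
\end{align}

It remains to compute two moments of $Z$. Multiplying $[u_i\;\;u_j]$ on the right by a fixed $2\times2$ orthogonal or unitary matrix $O$ preserves the joint law of all the vectors. It also leaves $H_0$ unchanged, because $i$ and $j$ have equal weights in $H_0$. So $N$ has the same law as $O^*NO$. Hence, conditioned on $x$,
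\begin{align*}
Z\sim\frac1{\xi e^x+(1-\xi)e^{-x}},
\end{align*}
where $\xi$ is the squared modulus of one coordinate of a uniform unit vector in $\F^2$.

If $\F=\R$, then $\xi=\cos^2\phi$ for a uniform angle $\phi$. Integrating, $\E[Z\mid x]=1$ and $\E[Z^2\mid x]=\cosh x$. By \eqref{eq:offdiag},
\begin{align*}
d^2Q_{ij}=\E[\cosh x]-1=\E[Z^2]-1=\E\left[(Z-1)^2\right],
\end{align*}
and both statements follow from \eqref{eq:two}.

If $\F=\C$, then $\xi$ is uniform on $[0,1]$. Integrating, $\E[Z\mid x]=x/\sinh x$ (read as $1$ at $x=0$) and $\E[Z^2\mid x]=1$. The first statement follows from \eqref{eq:two}. For the second, \eqref{eq:offdiag} gives
\begin{align*}
\frac{d^2Q_{ij}}2-\E\left[(Z-1)^2\right]=\E\left[\frac{x(2+\cosh x)}{\sinh x}-3\right]\geq0.
\end{align*}
The last step holds because each Taylor coefficient of $x(2+\cosh x)$ is at least the corresponding coefficient of $3\sinh x$.
\end{proof}

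The second claim turns this one-sided bound on each covariance into a two-sided bound on all of them together.

\begin{claim}\label{clm:sum}
$\displaystyle\sum_{r=1}^m\sum_{i,j\in I_r}w_j|K_{ij}|\leq S$.
\end{claim}
\begin{proof}
By \eqref{eq:frame}, $\sum_{i\in I_r}R_{ii}=\tr H^{-1}$, which is the same random variable for every list. Also $\sum_{j=1}^nw_jR_{jj}=\tr(H^{-1}H)=k$ always. Therefore
\begin{align}\label{eq:sumC}
\sum_r\sum_{i,j\in I_r}w_jC_{ij}=\Cov\left(\tr H^{-1},\,k\right)=0.
\end{align}
Using \eqref{eq:frame} again, $\sum_{i\in I_r}|R_{ij}|^2=u_j^*H^{-2}u_j$, so
\begin{align}\label{eq:sumQ}
\sum_r\sum_{i,j\in I_r}w_jQ_{ij}=\E\left[\tr(H^{-2}H)\right]=S.
\end{align}
If $\F=\R$, then $K_{ij}\geq0$ by Claim~\ref{clm:pair}, and we add \eqref{eq:sumC} and \eqref{eq:sumQ}. If $\F=\C$, then $C_{ij}\geq-Q_{ij}/2$ implies $|C_{ij}|\leq C_{ij}+Q_{ij}$, and we add them again.
\end{proof}

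The third claim is deterministic. It says that the threshold equations never amplify an error in the multiplicities.

\begin{claim}\label{clm:stable}
For any multiplicities $\mu$, $\;\sum_i|q_i(\mu)-q_i(\mathbf 1)|\leq\sum_i|\mu_i-1|$.
\end{claim}
\begin{proof}
Let $e=\mu-\mathbf 1$, and follow the solution of \eqref{eq:threshold} along the multiplicities $\mathbf 1+\theta e$ for $\theta\in[0,1]$. Primes denote derivatives in $\theta$. It suffices to show that $\sum_i|q_i'|\leq\sum_i|e_i|$ at every $\theta$. For $i\in I_r$, let $x_i=w_i/(w_i+t_r)\in[0,1)$. Define
\begin{align*}
L_r&=\sum_{i\in I_r}q_i, & M_r&=n_r-L_r, & v_r&=\sum_{i\in I_r}(1+\theta e_i)\,x_i(1-x_i), & f_r&=\sum_{i\in I_r}e_ix_i.
\end{align*}
We have $0<v_r<M_r$, so $c_r=M_r/(M_r-v_r)$ is positive. By concavity of $x(1-x)$, $n_rv_r\leq L_rM_r$, which rearranges to
\begin{align}\label{eq:cv}
c_rv_r\leq L_r.
\end{align}

Let $a_r=t_r'/t_r$ and $b=s'/s$. Then $q_i'=e_ix_i-(1+\theta e_i)x_i(1-x_i)a_r$, so $L_r'=f_r-v_ra_r$. The equations \eqref{eq:threshold} say that $M_r=t_rs$ and $\sum_rL_r=k$. Differentiating them,
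\begin{align}\label{eq:linear}
f_r-v_ra_r&=-M_r(a_r+b), & \sum_rv_ra_r&=\sum_rf_r.
\end{align}
For any vector $f$, this linear system has the unique solution
\begin{align*}
b&=-\frac{\sum_rc_rf_r}{\sum_rc_rv_r}, & a_r&=-c_r\left(b+\frac{f_r}{M_r}\right).
\end{align*}
Suppose first that $f$ is a standard basis vector, say the first one. Then $b<0$, so $a_r>0$ for $r\neq1$. By \eqref{eq:cv} and $n_1\geq k$,
\begin{align*}
\sum_rc_rv_r\leq c_1v_1+k-L_1\leq c_1v_1+M_1=c_1M_1.
\end{align*}
So $b\leq-1/M_1$, and $a_1\geq0$ as well. The second equation in \eqref{eq:linear} now gives $\sum_rv_r|a_r|=1$. By linearity, $\sum_rv_r|a_r|\leq\sum_r|f_r|$ for every $f$. We conclude that
\begin{align*}
\sum_i|q_i'|\leq\sum_r\left(\sum_{i\in I_r}|e_i|x_i+\Big|\sum_{i\in I_r}e_ix_i\Big|\right)
=\sum_r2\max\Bigg(\sum_{\substack{i\in I_r\\ e_i>0}}|e_i|x_i,\;\sum_{\substack{i\in I_r\\ e_i<0}}|e_i|x_i\Bigg)\leq\sum_i|e_i|.
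\end{align*}
The last step uses $x_i\leq1$ and $\sum_{i\in I_r}e_i=0$.
\end{proof}

With these claims in hand, we average the thresholds within each list.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_r=\sum_{j\in I_r}p_j$. By \eqref{eq:frame}, $\sum_{j\in I_r}g_j=S$ for every $r$. Define
\begin{align*}
t_r&=\frac1S\sum_{j\in I_r}g_j\tau_j=\frac{n_r-P_r}S & &\text{and} & \mu_i&=g_i(w_i+t_r)\quad\text{for } i\in I_r.
\end{align*}
Each $t_r$ is positive: if $m=1$ then $P_1=k<n_1$, and if $m\geq2$ then $P_r<k\leq n_r$. Also $\sum_{i\in I_r}\mu_i=P_r+t_rS=n_r$, so $\mu$ is a vector of multiplicities. Since $\mu_i/(w_i+t_r)=g_i$, the numbers $t_1,\ldots,t_m,S$ solve \eqref{eq:threshold}. By Fact~\ref{fact:unique}, $S=s(\mu)$ and $p_i=q_i(\mu)$.

By Claim~\ref{clm:pair}, for $i\in I_r$,
\begin{align*}
\mu_i-1=g_i(t_r-\tau_i)=\frac1S\sum_{j\in I_r}g_ig_j(\tau_j-\tau_i)=\frac1S\sum_{j\in I_r}(w_j-w_i)K_{ij}.
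\end{align*}
The symmetry of $K$ and Claim~\ref{clm:sum} then give
\begin{align*}
\sum_{i=1}^n|\mu_i-1|\leq\frac1S\sum_r\sum_{i,j\in I_r}(w_i+w_j)|K_{ij}|\leq2.
\end{align*}
The final statement of the theorem follows from Claim~\ref{clm:stable}.
\end{proof}

\section{Discussion and Consequences}
Why does no condition number appear? The usual route to such results shows that the random thresholds concentrate, using a Poincar\'e or Lipschitz bound on the group. That step brings in the norms of the summands and of $H^{-1}$. We never bound an individual covariance from above. Claim~\ref{clm:pair} says that none can be very negative, and \eqref{eq:sumC} says that their weighted sum vanishes, because the sample size is exactly $k$. This identity does the job that unbiasedness does in \citet{DFMSZ23}.

We give two consequences. The first is a uniform rate for asymptotic freeness on the real axis outside the spectrum. We use two standard properties of the free convolution $\boxplus$ of compactly supported probability measures \citep{Voi86,NS06}. First, it preserves being supported on $[0,\infty)$. Second, for small $y>0$, let $T_\nu(y)$ be the large solution $t$ of $\int(x+t)^{-1}d\nu(x)=y$. Then $1/y-T_\nu(y)$, which is the $R$-transform of $\nu$ at $-y$, is additive under $\boxplus$.

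\begin{corollary}\label{cor:free}
Let $A_1,\ldots,A_m\in\F^{k\times k}$ be positive semidefinite, with empirical spectral distributions $\nu_1,\ldots,\nu_m$, and let $\nu=\nu_1\boxplus\cdots\boxplus\nu_m$. Let $A=\sum_rO_rA_rO_r^*$ for independent Haar matrices $O_r$. For every $\rho>0$,
\begin{align*}
\left|\frac1k\E\left[\tr(A+\rho I)^{-1}\right]-\int\frac{d\nu(x)}{x+\rho}\right|\leq\frac1{k\rho}.
\end{align*}
Equivalently, the mean of the effective dimension $D=\tr A(A+\rho I)^{-1}$ is within $1$ of $k\int\frac x{x+\rho}\,d\nu(x)$. In addition, $\Var[D]\leq\E[D]/\beta$.
\end{corollary}
\begin{proof}
Discard every $A_r$ that is zero. If none remains, there is nothing to prove. Take the spectra as lists, and add a list $I_0$ of $k$ weights equal to $\rho$, so that $H=A+\rho I$. Let $t_0,\ldots,t_m,s$ solve \eqref{eq:threshold} for $\mu=\mathbf 1$. The sums of $p_i$ and of $q_i(\mathbf 1)$ over $I_0$ are $\rho S$ and $\rho s$. So Theorem~\ref{thm:main} gives $|S-s|\leq1/\rho$.

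We next identify $y=s/k$. The equations \eqref{eq:threshold} give $t_0=1/y-\rho$ and $\sum_{r=0}^m(k-t_rs)=k$. Hence
\begin{align*}
\frac1y-\rho&=\sum_{r=1}^m\left(\frac1y-t_r\right), & \int\frac{d\nu_r(x)}{x+t_r}&=y\quad\text{for } r\geq1.
\end{align*}
Since $t_0>0$, we have $y<1/\rho$. For large $\rho$, additivity therefore gives $\rho=T_\nu(y)$, that is, $y=\int(x+\rho)^{-1}d\nu(x)$. Both sides are real-analytic in $\rho$ on $(0,\infty)$, so they agree for all $\rho>0$.

For the variance, the list $I_0$ contributes $\rho\Var[\tr H^{-1}]$ to \eqref{eq:sumC}. Applying Claim~\ref{clm:pair} to the other lists, and summing as in \eqref{eq:sumQ},
\begin{align*}
\Var[D]=\rho^2\Var\left[\tr H^{-1}\right]\leq\frac\rho\beta\sum_{r\geq1}\sum_{i,j\in I_r}w_jQ_{ij}=\frac1\beta\E\left[\tr(\rho H^{-2}A)\right]\leq\frac{\E[D]}\beta. &\qedhere
\end{align*}
\end{proof}

After shifting and possibly negating the $A_r$, the first bound applies to arbitrary Hermitian summands. It holds at any real point whose distance from the interval $[\sum_r\lambda_{\min}(A_r),\sum_r\lambda_{\max}(A_r)]$ is $\rho>0$.

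The second consequence concerns the matrix $\rho(X^*X+\rho I)^{-1}$, whose expectation is the bias operator of ridge regression with design $X$. It covers rotation-invariant sketches with any fixed singular values, and Gaussian samples with any correlations among them. Below, $\|\cdot\|_*$ is the trace norm.

\begin{corollary}\label{cor:ridge}
Let $\Sigma\in\F^{k\times k}$ be positive definite with eigenvalues $\lambda_i$, and let $\rho>0$. Then
\begin{align*}
\left\|\E\left[\rho(X^*X+\rho I)^{-1}\right]-\rho(t\Sigma+\rho I)^{-1}\right\|_*\leq2
\end{align*}
in each of the following cases. In both, $B$ is a fixed nonzero positive semidefinite matrix with eigenvalues $b_j$.
\begin{enumerate}
\item $X=B^{1/2}O\Sigma^{1/2}$ for a $k\times k$ Haar matrix $O$, and $t=t_1(\mathbf 1)$ for the two lists $(\rho/\lambda_i)_i$ and $(b_j)_j$.
\item $X=B^{1/2}G\Sigma^{1/2}$ for an $\ell\times k$ standard Gaussian matrix $G$ over $\F$, and $(s,t)$ is the unique positive solution of
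\begin{align}\label{eq:kron}
s&=\sum_{i=1}^k\frac{\lambda_i}{\rho+t\lambda_i}, & t&=\sum_{j=1}^\ell\frac{b_j}{1+sb_j}.
\end{align}
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $\Sigma$ and $B$ diagonal. Let $W=\rho\Sigma^{-1}$. If $X^*X=\Sigma^{1/2}F\Sigma^{1/2}$, then
\begin{align*}
\rho(X^*X+\rho I)^{-1}=W^{1/2}(W+F)^{-1}W^{1/2}.
\end{align*}
Let the first list be the diagonal of $W$, and let $F$ be the contribution of a second list. The law of $F$ is invariant under conjugation. So the expectation of this matrix is diagonal, by sign flips, and its entries are the $p_i$ of the first list. Since $q_i(\mathbf 1)=\rho/(\rho+t_1\lambda_i)$ on that list, Theorem~\ref{thm:main} proves the first case.

For the second case, let the second list be $hb_1,\ldots,hb_\ell$ followed by $h-\ell$ zeros, and let $h\to\infty$. Its vectors can be realized as the columns of $(\Gamma\Gamma^*)^{-1/2}\Gamma$, where $\Gamma$ is a $k\times h$ Gaussian matrix whose first $\ell$ columns form $G^*$. Since $\Gamma\Gamma^*/h\to I$, we have $F\to G^*BG$ almost surely. The displayed matrix has norm at most $1$, so its expectation converges.

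Let $L_2\leq k$ be the sum of $q_i(\mathbf 1)$ over the second list. Then \eqref{eq:threshold} gives $t_1s=L_2$ and $t_2s=h-L_2$, and so
\begin{align*}
s&=\sum_i\frac{\lambda_i}{\rho+t_1\lambda_i}, & t_1&=\sum_j\frac{b_j}{1-L_2/h+sb_j}.
\end{align*}
Thus $(s,t_1)$ stays bounded, and every limit point is a positive solution of \eqref{eq:kron}. That solution is unique. Indeed, regard $s$ as a decreasing function of $t$ through the first equation. Any solution satisfies $\sum_i\frac{t\lambda_i}{\rho+t\lambda_i}=\sum_j\frac{sb_j}{1+sb_j}$, where the left side strictly increases with $t$ and the right side decreases.
\end{proof}

Finally, a list with only two distinct weights shows that the full sample is needed.

\begin{claim}\label{clm:tight}
For $\F=\R$ and every $k\geq1$, the constant in the bound $\sum_i|\mu_i-1|\leq2$ of Theorem~\ref{thm:main} cannot be lowered.
\end{claim}
\begin{proof}
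Take one list with $k+2$ weights equal to $1$ and $n-k-2$ weights equal to $\epsilon$. Realize the vectors as the columns of $(\Gamma\Gamma^*)^{-1/2}\Gamma$, where $\Gamma=[\Gamma_1\;\;\Gamma_2]$ is Gaussian and $\Gamma_1$ has $k+2$ columns. The inverse Wishart formula gives $\E[(\Gamma_1\Gamma_1^*)^{-1}]=I$. As $\epsilon\to0$, by monotone convergence,
\begin{align*}
S\to\E\left[\tr\left((\Gamma_1\Gamma_1^*)^{-1}\Gamma\Gamma^*\right)\right]=k+(n-k-2)k=k(n-k-1).
\end{align*}
By bounded convergence, the sum $P$ of the $p_i$ over the unit weights tends to $k$. Any $\mu$ with $s(\mu)=S$ and $q(\mu)=p$ has threshold $t=(n-k)/S$. Its sum over the unit weights is therefore
\begin{align*}
P(1+t)\to k+\frac{n-k}{n-k-1}.
\end{align*}
This tends to $k+1$ as $n\to\infty$, so in the limit these $k+2$ items lose one full unit of multiplicity.
\end{proof}

\appendix
\section{Proof of Fact~\ref{fact:unique}}\label{app:fact}
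\begin{proof}
Fix $\mu$. On the interval $t>-\min_{i\in I_r}w_i$, the function $t\mapsto\sum_{i\in I_r}\mu_i/(w_i+t)$ decreases from $\infty$ to $0$ and has negative derivative. So for each $\sigma>0$ it takes the value $\sigma$ at a unique point $\hat t_r(\sigma)$, which is decreasing in $\sigma$. Let
\begin{align}\label{eq:Lhat}
\hat L_r(\sigma)=\sum_{i\in I_r}\frac{\mu_iw_i}{w_i+\hat t_r(\sigma)}=n_r-\sigma\,\hat t_r(\sigma).
\end{align}
Every list has a positive weight, so $\hat L_r$ is positive and has positive derivative. It tends to $0$ as $\sigma\to0$. For a list with only positive weights, it tends to $\infty$ as $\sigma\to\infty$. Hence $\sum_r\hat L_r(s)=k$ for exactly one $s$.

The corresponding thresholds are positive by \eqref{eq:Lhat}: if $m=1$ then $\hat L_1(s)=k<n_1$, and otherwise $\hat L_r(s)<k\leq n_r$. Analyticity follows from the analytic implicit function theorem, applied first to each $\hat t_r$ and then to $s$.
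\end{proof}

\section{Comparison to Earlier Results and a Refinement}\label{app:compare}
The closest earlier approach is that of \citet{PV00} and \citet{Kar15}. The averaged thresholds in our proof are their approximate subordination functions, and the identity in Claim~\ref{clm:pair} is a form of the loop equations that they derive from Haar invariance. The formula $\E[Z\mid x]=1$ reflects the folklore fact that, for two real $2\times2$ matrices, free convolution is exact in the mean. What we add is the covariance inequality in Claim~\ref{clm:pair}, its combination with the fixed sample size in Claim~\ref{clm:sum}, and the uniform stability bound in Claim~\ref{clm:stable}.

For one list, \citet{DLLM20} prove a multiplicative bound for the expected residual projection when $k$ is below the stable rank $\sum_iw_i/\max_iw_i$ by a constant factor. They report experiments suggesting that the prediction stays accurate beyond that range. \citet{DR24} give multiplicative bounds for the projection itself. Theorem~\ref{thm:main} gives an additive bound for every $k<n$. The first case of Corollary~\ref{cor:ridge} is a finite-dimensional counterpart of the limit theorem for free sketches of \citet{LPJBT24}. The equations \eqref{eq:kron} are classical; see \citet{HKLNP08}.

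Our bounds are uniform, but they are not the best in every regime. For complex Gaussian matrices with bounded covariances, proportional dimensions and fixed regularization, \citet{HKLNP08} obtain an error in the unnormalized trace that vanishes as the dimension grows. For independent samples, the dimension-free theory of \citet{CM24} allows non-Gaussian data and gives high-probability bounds, under conditions on the effective rank. Our proof needs Haar invariance. It also bounds the error summed over items, and does not give a small relative error for each item.

Szegedy's theorem is about total variance, and Theorem~\ref{thm:main} has a counterpart for $S$ that needs no regularization. Suppose that all weights are positive. Let $s^-$ be the value of $s(\mathbf 1)$ after one largest weight in each list is replaced by a copy of that list's smallest weight. Let $s^+$ be the value after one smallest weight in each list is replaced by a copy of the largest.

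\begin{claim}\label{clm:variance}
Assume \eqref{eq:assume} and that all weights are positive. Then $s^+\leq S\leq s^-$. If $\F=\R$, then also $S\geq s(\mathbf 1)$.
\end{claim}
\begin{proof}
Take $\mu$ and $t_r$ from the proof of Theorem~\ref{thm:main}. In each list, $\mu$ moves at most one unit of multiplicity, and $1/(w+t_r)$ is decreasing in $w$. So the modified weights $w_i^-$ that define $s^-$ satisfy
\begin{align*}
\sum_{i\in I_r}\frac1{w_i^-+t_r}\geq\sum_{i\in I_r}\frac{\mu_i}{w_i+t_r}=S.
\end{align*}
Use the functions of Appendix~\ref{app:fact} for the weights $w^-$ and unit multiplicities. We get $\hat t_r(S)\geq t_r$, and hence $\hat L_r(S)\leq n_r-St_r=P_r$. Thus $\sum_r\hat L_r(S)\leq k$, which gives $S\leq s^-$. Reversing the inequalities proves $S\geq s^+$.

Now let $\F=\R$, and use the same functions for the original weights and unit multiplicities. Since $K_{ij}\geq0$, Claim~\ref{clm:pair} shows that $\tau_i$ is a non-decreasing function of $w_i$ within each list. For $i\in I_r$, let
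\begin{align*}
\delta_i=\frac1{w_i+\tau_i}-\frac1{w_i+\hat t_r(S)}.
\end{align*}
These numbers sum to zero over $I_r$, and $\delta_i$ has the sign of $\hat t_r(S)-\tau_i$. So there is a number $c$ with $(w_i-c)\delta_i\leq0$ for all $i\in I_r$. Summing over $I_r$ gives $P_r\leq\hat L_r(S)$. Hence $\sum_r\hat L_r(S)\geq k$, and $S\geq s(\mathbf 1)$.
\end{proof}

\end{document}
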